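# The Sample Complexity of Tuning: Counting Local Minima Instead of Candidates

Claude

*Autonomous unpublished manuscript*

## Abstract

We study the statistical cost of choosing parameters on a validation set. Generic guarantees for $K$ candidates pay $\ln K$. Lawrence et al. removed this cost for one unknown parameter, the distance to optimality, using convexity. We show that, with no convexity, the number of candidates can be replaced by the number of *local minima*.

Weight the validation samples at random, and let $\hat N$ be the average number of local minima of the weighted validation loss on random halves of the data. On a grid where each candidate has at most $\Delta$ neighbors, every local minimum then generalizes as if it had been picked from a list of $e^{O(\Delta)}\hat N$ candidates. This holds for any grid size, training algorithm, loss and search procedure. The count $\hat N$ is observable, and the dependence on $\Delta+\ln\hat N$ is optimal. We obtain a reliable model selection method for unbounded losses in which this quantity replaces $\ln K$.

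For $d$ continuous parameters, the cost is $O(d\ln n)+\ln\hat N$ if all stationary points are counted, and $\Theta(d^2)+\ln\hat N$ if only local minima are counted. Neither cost involves a parameter range, a Lipschitz constant or a smoothness constant.

## 1 Introduction

Refining a hyperparameter search makes a good model more likely to be found, yet it weakens the guarantee on the model that is chosen. The union bound charges for every candidate, including those that could never have been selected. For a continuous search it gives nothing without further constants.

This charge is central to parameter-free optimization. Lawrence et al. [1] give two methods for stochastic convex optimization with an unknown distance to optimality. The first, reliable model selection, can tune any algorithm but pays $\ln K$. When the distance is only known to lie in $[1,\rho]$, this becomes $\ln\ln\rho$. The second pays nothing, but it is tailored to that one parameter and needs every sample loss to be convex. This raises a general question: what determines the cost of tuning, and can it be read from the data?

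We show that the cost is controlled by the shape of the validation loss. A candidate counts only to the extent that it can beat its own neighbors on half of the data.

**Our contributions.** In this paper, we

1. Prove a distribution-free substitute for the union bound (Theorem 1). Suppose each candidate is screened by a test that depends on $r$ randomly weighted sample averages. Then all candidates that pass satisfy Bernstein's inequality with complexity $3r+5+\ln(\hat N/\delta)$, where $\hat N$ is the average number that pass on half of the sample.
2. Deduce that selection on a grid costs $O(\Delta)+\ln\hat N$ (Corollary 1). Both terms are necessary, and the guarantee fails without random weights (Propositions 1 and 2).
3. Develop a reliable model selection method with this complexity (Theorem 2). It tunes the learning rate with no $\ln\ln\rho$ factor whenever its objective has boundedly many local minima on average, a condition it checks itself.
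4. Extend the guarantee to continuous parameters (Theorem 3), covering nonconvex losses and general systems of estimating equations.

### 1.1 Related work

**Model selection with unbounded losses.** Our selection rule follows the reference model and confidence widths of [1]. Kreisler et al. [2] remove the need for a Lipschitz estimate by clipping model outputs. The selection guarantees in both papers use a union bound over the grid.

**Data-dependent complexity.** Self-bounding algorithms [3], shell bounds [4], local Rademacher complexities [5] and locally simultaneous inference [6] restrict the correction to candidates that might plausibly have been chosen. Our bound can be small even when uniform convergence fails among nearly optimal candidates (Proposition 1). Half-samples also appear in stability selection [7] and in learned PAC-Bayes priors [8]. Randomization is an established tool in selective inference [9]. Empirically, Pushak and Hoos [10] found many hyperparameter landscapes to be close to unimodal.

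**Stationary points.** Uniform convergence of gradients holds under radius and smoothness bounds [11]. Without smoothness bounds, an empirical minimizer can be far from stationary even for convex losses [12]. Areces et al. [13] repair this for convex and monotone problems using random linear tilts. We also use a tilt, but it can be arbitrarily small, and we do not assume monotonicity.

**Sources of the technique.** Our weights are Rubin's Bayesian bootstrap [14]. The density of a weighted average is a multivariate B-spline. Lemma 1 combines Micchelli's recurrence for these splines [15] with a special case of the cone-volume inequality of Henk and Linke [16]; we prove the forms we need. Deleting samples one at a time resembles the analysis of scenario programs [17]. Counting stationary points with a Jacobian is the Kac–Rice method, applied to estimators by Skovgaard [18].

### 1.2 Notation

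The validation samples $S_1,\dots,S_n$ are i.i.d., $n$ is even, and $[n]=\{1,\dots,n\}$. For a function $h$ of a sample and a weight vector $u$, write
$$Ph=\mathbb E\,h(S),\qquad P_uh=\sum_{i=1}^n u_i\,h(S_i).$$
We draw $u$ uniformly from the probability simplex. We also draw a uniform subset $I\subset[n]$ of size $n/2$, and $u^I$ uniformly from the face of the simplex supported on $I$. These draws are independent of the sample. Expectation over $(I,u^I)$ with the sample fixed is denoted $\hat{\mathbb E}$.

Candidates are indexed by $\theta\in\Theta$. The models $x_\theta$ do not depend on the validation samples, and $F(x)=\mathbb E f(x;S)$. Each candidate has a *reported statistic* $h_\theta$, such as its loss, its accuracy or its improvement over a reference model. We assume $h_\theta$ takes values in an interval of length $B_\theta<\infty$ and write $\sigma_\theta^2$ for its variance. No bound on $B_\theta$ uniform in $\theta$ is needed. Call $\theta$ *$c$-accurate* if
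$$|P_uh_\theta-Ph_\theta|\le \sigma_\theta\sqrt{\frac{12c}{n}}+\frac{12B_\theta c}{n}. \tag{1}$$
All functions are jointly measurable, and $\delta\in(0,1)$.

**Paper outline.** Section 2 proves the main inequality and applies it to grids. Section 3 treats continuous parameters. The appendices contain the standard facts we use and the deferred proofs.

## 2 Model selection on a grid

A *grid* is a graph on a countable set $\Theta$ with maximum degree at most $\Delta$. A product grid for $p$ hyperparameters has $\Delta=2p$, however fine or wide it is. A *local minimum* of a function on $\Theta$ is a vertex whose value is below that of each neighbor, with ties broken by a fixed order on $\Theta$.

### 2.1 When can the union bound be dropped?

For motivation, suppose that being a local minimum depends on $r$ Gaussian averages with standardized error $\xi$. Halving the sample size multiplies their density by $2^{-r/2}e^{\|\xi\|^2/4}$. A local minimum caused by a large error is therefore much more likely to appear on half of the data. If few local minima appear there, large errors should be absent.

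For ordinary averages, this reasoning fails.

**Proposition 1.** *For every $n$ there is a problem with $\Delta=2$ and $h_\theta\in\{0,1\}$ in which every weighted validation loss has exactly one local minimum. Nevertheless, the minimizer $\theta$ of the unweighted validation loss always satisfies $Ph_\theta-\frac1n\sum_i h_\theta(S_i)\ge\frac12$.*

*Proof.* Let $S$ be uniform on $\{(n+1)^{-j}:j\in[2n]\}$. The sample mean determines the set of sampled values, through the base $n+1$ expansion of the sum. Let $\Theta$ be the possible sample means, arranged in a path, and let the loss be $(\theta-S)^2$. Set $h_\theta(S)=1$ exactly when $S$ is absent from the sample with mean $\theta$. The minimizer is the sample mean, and at least half of the possible values are absent. ∎

Here an average reveals the entire sample through its digits. Random weights prevent this, and the next two lemmas make that precise.

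Fix $g_1,\dots,g_n\in\mathbb R^s$ with affine hull $V$ of dimension $s'$. For any $I\subset[n]$ and $z\in V$, define
$$K_I(z)=\Big\{v\ge0:\ \operatorname{supp}v\subset I,\ \sum_i v_i=1,\ \sum_i v_ig_i=z\Big\}.$$
If $(g_i)_{i\in I}$ affinely spans $V$, let $q_I$ be the density on $V$ of $\sum_i u_i^Ig_i$. It is proportional to the volume of $K_I(z)$, and given the value $z$, the vector $u^I$ is uniform on $K_I(z)$. Otherwise set $q_I=0$. When $V$ is a point, we use counting measure.

Discard the null set of $z$ lying in the affine hull of a subfamily that does not span $V$. For each remaining $z$ and each $I$, one of the following holds:

- $K_I(z)$ is empty and $q_I(z)=0$.
- $z$ is interior to the convex hull of $(g_i)_{i\in I}$, and $q_I$ is positive and continuous at $z$. In this case $K_I(z)$ has dimension $|I|-1-s'$ and contains a point with support $I$.

**Lemma 1 (Deleting one sample).** *For almost every $z\in V$ the following holds. Let $\lambda\in\mathbb R^s$ satisfy $c_i:=1+\lambda\cdot(g_i-z)>0$ for all $i$. Let $J\subset I\subset[n]$ and $\kappa=1+\frac32(s+|J|)$. Then*
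$$\sum_{i\in I\setminus J}\sqrt{q_{I\setmin i}(z)/c_i}\ \ge\ (|I|-\kappa)\sqrt{q_I(z)},$$
*where $I\setminus i$ denotes $I$ with $i$ removed.*

*Proof.* Let $m=|I|$ and $D=m-1-s'$. We may assume $q_I(z)>0$ and $D\ge1$, since otherwise the right side is nonpositive. Write $K=K_I(z)$ and let $a$ be its barycenter. Let $\mu_i$ be the density of the $i$th coordinate of a uniform point of $K$.

The facets of $K$ are the nonempty sets $K_{I\setminus i}(z)$. They are distinct, because each contains a point with support $I\setminus i$. For each such $i$ put $b_i=a_i\mu_i(0)$, and put $b_i=0$ for the other $i\in I$. We establish three facts.

First, the pyramid with apex $a$ over facet $i$ occupies a fraction $b_i/D$ of the volume of $K$. These pyramids tile $K$, so $\sum_{i\in I}b_i=D$.

Second, $\mu_i$ is log-concave by the Brunn–Minkowski inequality, so its hazard rate is nondecreasing. Its tail at $t$ is thus at most $e^{-\mu_i(0)t}$. Integrating gives $b_i\le1$.

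Third,
$$b_i=(m-1)\,a_i\,q_{I\setminus i}(z)/q_I(z).$$
Both sides vanish if $K_{I\setminus i}(z)$ is empty. Otherwise, note that $u_i^I$ is $\mathrm{Beta}(1,m-1)$ and is independent of the renormalized remaining weights. Hence $u_i^I$ and the weighted average have joint density
$$(m-1)(1-t)^{m-2-s'}\,q_{I\setminus i}\Big(\frac{z-tg_i}{1-t}\Big).$$
For almost every $z$, this equals $q_I(z)\mu_i(t)$ for almost every $t$. Letting $t\downarrow0$ proves the identity.

Now set $\alpha_i=(m-1)a_ic_i>0$. Since $a\in K$, we have $\sum_{i\in I}\alpha_i=m-1$. Therefore
$$\sqrt{\frac{q_{I\setminus i}(z)}{c_i\,q_I(z)}}=\sqrt{\frac{b_i}{\alpha_i}}\overset{(i)}{\ge} b_i\,\frac{3-\alpha_i}{2}\overset{(ii)}{\ge}\frac{3b_i-\alpha_i}{2},$$
where $(i)$ uses $\sqrt{b_i}\ge b_i$ and the convexity of $\alpha^{-1/2}$, and $(ii)$ uses $b_i\le1$. The sum over $I\setminus J$ is at least $\frac12\big(3(D-|J|)-(m-1)\big)\ge m-\kappa$. ∎

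**Lemma 2 (Deleting half of the sample).** *In the setting of Lemma 1, suppose $n\ge4\kappa$ and let $Y_I=\prod_{i\notin I}c_i^{-1}$. For a uniform subset $I$ of size $n/2$,*
$$q_{[n]}(z)\le e^{2\kappa}\Big(\mathbb E_I\Big[\mathbf 1\{J\subset I\}\sqrt{q_I(z)Y_I}\Big]\Big)^2 .$$

*Proof.* Let $E_m$ be the same expectation for a uniform subset of size $m$, so that $E_n=\sqrt{q_{[n]}(z)}$. Multiply Lemma 1 by $\sqrt{Y_I}$ and sum over all $I\supset J$ of size $m$. Each set of size $m-1$ containing $J$ arises $n-m+1$ times, which gives $E_{m-1}\ge(1-\kappa/m)E_m$.

For $m>n/2$ we have $\kappa/m\le\frac12$, so $1-\kappa/m\ge4^{-\kappa/m}$. Since $\sum_{n/2<m\le n}1/m\le\ln2$, we get $E_{n/2}\ge4^{-\kappa\ln2}E_n\ge e^{-\kappa}E_n$. ∎

We now state the main result. Let $\nu$ be a $\sigma$-finite measure on $\Theta$. Give each candidate a statistic $\psi_\theta$ with values in $\mathbb R^r$ and an *acceptance function* $a_\theta:\mathbb R^r\to[0,\infty)$. Neither needs to be bounded or integrable. Define
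$$\hat N=\hat{\mathbb E}\int a_\theta(P_{u^I}\psi_\theta)\,\nu(d\theta),\qquad \Gamma_\theta(t)=\frac{n\,(t-Ph_\theta)^2}{12\,(\sigma_\theta^2+B_\theta|t-Ph_\theta|)},$$
with $\Gamma_\theta(Ph_\theta)=0$. Solving a quadratic inequality shows that $\Gamma_\theta(P_uh_\theta)\le c$ implies (1).

**Theorem 1.** *If $n\ge6r+10$, then*
$$\mathbb E\bigg[\frac1{\hat N}\int a_\theta(P_u\psi_\theta)\,e^{\Gamma_\theta(P_uh_\theta)}\,\nu(d\theta)\bigg]\le e^{3r+5}, \tag{2}$$
*where the ratio is read as zero if the integral is zero or $\hat N=\infty$.*

*In particular, let $\nu$ be counting measure and let each $a_\theta$ be the indicator of a test. With probability at least $1-\delta$, every candidate that passes its test under the weights $u$ is $c$-accurate, where*
$$c=3r+5+\ln(\hat N/\delta).$$

*Proof.* We first choose the multipliers $c_i$. Fix $\theta$ and a value $t$ in the convex hull of the range of $h_\theta$. Put $b=Ph_\theta-t$, $w=\sigma_\theta^2+B_\theta|b|$ and $\lambda=b/(3w)$, with $\lambda=0$ if $b=0$.

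The variable $\xi=\lambda(h_\theta-t)$ satisfies $|\xi|\le\frac13$, $P\xi=b^2/(3w)$ and $P\xi^2\le b^2/(9w)$. Since $(1+\xi)^{-1}\le1-\xi+\frac32\xi^2$ on this range,
$$\Big(P\frac1{1+\xi}\Big)^{n/2}\le\Big(1-\frac{b^2}{6w}\Big)^{n/2}\le e^{-\Gamma_\theta(t)}. \tag{3}$$

Now fix a sample with $\hat N<\infty$. For each $\theta$, apply Lemma 2 with
$$g_i=(\psi_\theta(S_i),h_\theta(S_i)),\qquad z=(z',t),\qquad c_i=1+\lambda\,(h_\theta(S_i)-t),\qquad J=\emptyset.$$
Then $s=r+1$ and $2\kappa=3r+5$. Write $Y_I=Y_I(\theta,t)$.

Let $N_I$ be the expectation of $\int a_\theta(P_{u^I}\psi_\theta)\,d\nu$ over $u^I$ alone, so that $\hat N=\mathbb E_IN_I$. If $N_I=0$, then $a_\theta(z')q_I(z)=0$ for almost every $(\theta,z)$, and we omit such $I$ below. By Cauchy–Schwarz,
$$a_\theta(z')\,q_{[n]}(z)\le e^{3r+5}\,\hat N\ \mathbb E_I\Big[\frac{a_\theta(z')\,q_I(z)\,Y_I}{N_I}\Big].$$

Multiply by $e^{\Gamma_\theta(t)}$ and integrate over $z$ and $\theta$. Each $q_I$ is either zero or the density of the weighted average under $u^I$. Hence the expectation over $u$ of the ratio in (2) is at most
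$$e^{3r+5}\,\hat{\mathbb E}\bigg[\frac1{N_I}\int a_\theta(P_{u^I}\psi_\theta)\,e^{\Gamma_\theta(P_{u^I}h_\theta)}\,Y_I(\theta,P_{u^I}h_\theta)\,\nu(d\theta)\bigg]. \tag{4}$$

In (4), the $n/2$ samples outside $I$ appear only in $Y_I$. Take the expectation over these samples first. By independence and (3), $e^{\Gamma_\theta}Y_I$ has conditional expectation at most one. What remains has expectation at most one, by the definition of $N_I$. This proves (2), and the last claim follows from Markov's inequality. ∎

Being a local minimum is a test on at most $\Delta$ loss differences, which gives the following consequence.

**Corollary 1.** *Let $n\ge6\Delta+10$. Let $\hat N$ be the $\hat{\mathbb E}$-average number of local minima of $\theta\mapsto P_{u^I}f(x_\theta;\cdot)$, and let $c=3\Delta+5+\ln(\hat N/\delta)$. Each of the following holds with probability at least $1-\delta$.*

1. *Every local minimum of $\theta\mapsto P_uf(x_\theta;\cdot)$ is $c$-accurate.*
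2. *Suppose $\Theta$ is finite, $f$ is $L$-Lipschitz in $x$, and $F$ is $\mu$-strongly convex with minimum $F^\star$. Then the minimizer $\hat\theta$ of the weighted loss satisfies*
$$F(x_{\hat\theta})-F^\star\le2\min_\theta\big(F(x_\theta)-F^\star\big)+O\Big(\frac{L^2c}{\mu n}\Big).$$

*Proof.* For part 1, let $\psi_\theta$ list the loss differences between $\theta$ and its neighbors, padded with zeros.

For part 2, let $\theta^\star$ minimize $F(x_\theta)$ and take $h_\theta=f(x_\theta;\cdot)-f(x_{\theta^\star};\cdot)$. Write $\epsilon=12c/n$, $G=F(x_{\hat\theta})-F^\star$ and $G^\star=F(x_{\theta^\star})-F^\star$. Then
$$G-G^\star\overset{(i)}{\le}3L\sqrt\epsilon\,\|x_{\hat\theta}-x_{\theta^\star}\|\overset{(ii)}{\le}6L\sqrt{2\epsilon G/\mu}\le\frac G2+\frac{36L^2\epsilon}{\mu}.$$
Here $(i)$ uses $P_uh_{\hat\theta}\le0$ and (1) when $\epsilon\le1$, and the Lipschitz bound otherwise. Step $(ii)$ uses strong convexity. ∎

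Part 2 is the guarantee of [1, Proposition 1], with $\Delta+\ln\hat N$ in place of $\ln K$.

Part 1 covers all local minima at once. They may therefore be found by hill climbing, Bayesian optimization or any other search, with unlimited adaptive access to the validation set. Unlike the Ladder [19], nothing is hidden from the search. We only require that it stop at a local minimum.

Estimating $\hat N$ needs only the stored validation losses. With $K$ candidates, twice the average count over $\lceil8K\ln(1/\delta)\rceil$ half-samples is an upper bound with probability $1-\delta$, by Chernoff's inequality.

Neither term in the complexity can be reduced.

**Proposition 2.** *Let $0\le\Delta\le p\le n$ be integers with $p\ge1$. There are a grid of degree $\Delta$ and a loss in $[-1,1]$ for which $\Delta+\log_2\hat N=p$ on every sample. For every selection rule, some distribution gives expected suboptimality at least $\frac16\sqrt{p/n}$.*

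The proof appears in Appendix B.

### 2.2 A reliable model selection method

Without strong convexity, minimizing an unbounded validation loss can overfit badly [1, Proposition 2]. The remedy in [1] is to penalize uncertainty relative to a reference model $x_0$. We calibrate that penalty by counting local minima.

Let $\Theta=\{0,\dots,K\}$ and $D_k=f(x_k;\cdot)-f(x_0;\cdot)$. As in [1], assume known bounds $|D_k|\le M_k$. Write $\sigma_k^2$ for the variance of $D_k$, and let $V_k(u)=P_u(D_k-P_uD_k)^2$.

> **Algorithm 1.**
> 1. For each integer $c\ge1$, set $\epsilon=12c/n$ and define
> $$U_c(k;u)=P_uD_k+\sqrt{\epsilon V_k(u)}+9\epsilon M_k.$$
> 2. Let $\hat N_c$ be the $\hat{\mathbb E}$-average number of local minima of $U_c(\cdot\,;u^I)$.
> 3. Let $\hat c$ be the smallest $c$ with $c\ge12\Delta+22+2\ln\big(4(\hat N_c+1)/\delta\big)$.
> 4. Draw $u$ and output the minimizer $\hat k$ of $U_{\hat c}(\cdot\,;u)$.

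**Theorem 2.** *If $n\ge12\Delta+22$, then with probability at least $1-\delta$,*
$$F(x_{\hat k})\le\min_k\bigg\{F(x_k)+2\sigma_k\sqrt{\frac{12\hat c}{n}}+\frac{264\,M_k\hat c}{n}\bigg\}.$$
*Moreover, $\hat c=O\big(\Delta+\ln(2\max_c\hat N_c/\delta)\big)$.*

*Proof.* For each $c$, let $k_c$ minimize the right side with $\hat c$ replaced by $c$. This index is deterministic. Say that $k$ passes at level $c$ if it is a local minimum of $U_c$ or equals $k_c$. The test depends on the weighted averages of $D_j$ and $D_j^2$ at $k$ and its neighbors, so $r=2\Delta+2$. At most $\hat N_c+1$ candidates pass on an average half-sample.

Apply Theorem 1 at every level $c$, once with $h_k=D_k$ and once with $h_k=(D_k-PD_k)^2$. Allow each application failure probability $\delta e^{-c/2}/4$. These probabilities sum to less than $\delta$. Outside the failure events, step 3 makes both $\hat k$ and $k_{\hat c}$ $\hat c$-accurate for both statistics.

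Fix either index and drop the subscript. Let $\epsilon=12\hat c/n$, $\eta=M\sqrt\epsilon$, $E=|P_uD-PD|$ and $W=P_u(D-PD)^2=V+E^2$. Suppose first that $\epsilon\le1$. Accuracy and $\sigma\le M$ give
$$E\le\sigma\sqrt\epsilon+2M\epsilon\le3\eta,\qquad|W-\sigma^2|\le2\sigma\eta+4\eta^2 .$$
Hence $\sqrt V\le\sqrt W\le\sigma+2\eta$ and $\sigma\le\sqrt W+4\eta\le\sqrt V+7\eta$. It follows that
$$E\le\sqrt{\epsilon V}+9\epsilon M\le\sigma\sqrt\epsilon+11\epsilon M .$$
The last display also holds when $\epsilon>1$, because $E\le2M$ and $V\le M^2$.

With $k=k_{\hat c}$, we conclude that
$$PD_{\hat k}\le U_{\hat c}(\hat k;u)\le U_{\hat c}(k;u)\le PD_k+2\sigma_k\sqrt\epsilon+22\epsilon M_k .$$
The bound on $\hat c$ follows from step 3. ∎

A graph with no edges recovers the $\ln K$ guarantee of [1] up to constants. On a path, the bound is never worse in order, and it is independent of $K$ when the counts are bounded.

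**Corollary 2.** *Let $f$ be convex and $L$-Lipschitz in the Euclidean norm, with $L\le\hat L$ for a known $\hat L$. Suppose the distance $R^\star$ from $x_0=0$ to the optimum lies in $[1,\rho]$. Train $x_k$ by adaptive SGD with radius $e^k$ on $n$ separate samples, for $1\le k\le\lceil\ln\rho\rceil$. Run Algorithm 1 on the path with $M_k=\hat Le^k$ and $n\ge46$. With probability at least $1-2\delta$,*
$$F(x_{\hat k})-F^\star=O\bigg(LR^\star\sqrt{\frac{\hat c}{n}}+\frac{\hat LR^\star\hat c}{n}\bigg),\qquad\hat c=O\Big(\ln\frac{2\max_c\hat N_c}{\delta}\Big).$$

*Proof.* Choose $k$ with $R^\star\le e^k\le eR^\star$. The adaptive SGD guarantee recalled in [1, Section 2.1] gives $F(x_k)-F^\star=O\big(Le^k\sqrt{\ln(2/\delta)/n}\big)$ with probability $1-\delta$. Apply Theorem 2 with $\sigma_k\le Le^k$. ∎

## 3 Adapting to continuous parameters

Let $\Theta\subset\mathbb R^d$ be open, and let $\psi(\theta;S)\in\mathbb R^d$ be continuously differentiable in $\theta$. It may be the gradient of a loss, a hypergradient or an arbitrary estimating function.

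Draw an independent vector $y$ with any fixed density $\varphi$, which may be supported arbitrarily close to zero. A *stationary point* for the weights $u$ is a solution of
$$P_u\psi(\theta;\cdot)=y,\qquad\det P_u\nabla\psi(\theta;\cdot)\ne0 .$$
By Sard's theorem, the determinant condition almost surely excludes no solution. When $\psi$ is a gradient, a *local minimum* is a stationary point at which $P_u\nabla\psi$ is positive definite.

Let $\hat N_{\rm stat}$ and $\hat N_{\min}$ be the respective counts for the weights $u^I$, averaged over $(I,u^I,y)$.

**Theorem 3.** *Each of the following holds with probability at least $1-\delta$.*

1. *If $\psi$ is a gradient and $n\ge3d(d+3)+10$, every local minimum is $c$-accurate with*
$$c=\tfrac32d(d+3)+5+\ln(\hat N_{\min}/\delta).$$
2. *If $n\ge24d+34$, every stationary point is $c$-accurate with*
$$c=8d\ln n+12d+17+\ln(\hat N_{\rm stat}/\delta).$$

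Part 1 is an instance of Theorem 1. Part 2 avoids paying for all $d^2$ entries of the Jacobian. Its determinant has degree $d$, so $O(d)$ samples suffice to witness its size.

**Lemma 3.** *Let $n\ge8$, let $p$ be a polynomial of degree at most $d$ on $\mathbb R^n$ with $1\le d\le n$, and suppose $q_{[n]}(z)>0$. Let $A_I$ be the average of $|p|$ over $K_I(z)$. There is a set $J$ with $|J|\le2(s+1)+d$ such that $A_I\ge n^{-8d}A_{[n]}$ for all $I\supset J$.*

The proof appears in Appendix C.

*Proof of Theorem 3.* For measurable $w\ge0$, the area formula gives
$$\mathbb E_y\sum_{\theta\text{ stationary}}w(\theta)=\int_\Theta w(\theta)\,\varphi(P_u\psi)\,|\det P_u\nabla\psi|\,d\theta. \tag{5}$$

For part 1, apply Theorem 1 with Lebesgue measure, the $r=d(d+3)/2$ statistics $(\psi,\nabla\psi)$, and
$$a_\theta(g,H)=\varphi(g)\det(H)\,\mathbf 1\{H\succ0\}.$$
By (5), $\hat N=\hat N_{\min}$, and the integral in (2) is the expectation over $y$ of $\sum e^{\Gamma_\theta(P_uh_\theta)}$ over the local minima. Markov's inequality gives the claim.

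For part 2, fix the sample and $\theta$. Take $g_i=(\psi(\theta;S_i),h_\theta(S_i))$, so that $s=d+1$, and write $z=(z',t)$. Choose $c_i$ as in the proof of Theorem 1, and let
$$p(v)=\det\sum_iv_i\nabla\psi(\theta;S_i).$$
Condition on the weighted average $z$ in (5). This shows that the expectation over $(u,y)$ of $\sum e^{\Gamma_\theta(P_uh_\theta)}$ over the stationary points is
$$\iint\varphi(z')\,e^{\Gamma_\theta(t)}\,A_{[n]}\,q_{[n]}(z)\,dz\,d\theta .$$

Lemma 3 supplies $J$ with $|J|\le3d+4$, so $2\kappa\le12d+17$. Let $N_I$ be the expected number of stationary points given $I$ and the sample. Lemmas 2 and 3 and Cauchy–Schwarz give, almost everywhere,
$$\varphi A_{[n]}q_{[n]}\le e^{12d+17}n^{8d}\,\varphi\,\Big(\mathbb E_I\sqrt{A_Iq_IY_I}\Big)^2\le e^{12d+17}n^{8d}\,\hat N_{\rm stat}\,\mathbb E_I\Big[\frac{\varphi A_Iq_IY_I}{N_I}\Big].$$
As before, we omit sets with $N_I=0$.

Multiply by $e^{\Gamma_\theta(t)}$, integrate, and divide by $\hat N_{\rm stat}$. We obtain (4) with constant $e^{12d+17}n^{8d}$, and with $\varphi(P_{u^I}\psi)|\det P_{u^I}\nabla\psi|$ in place of $a_\theta$. Integrate out the samples outside $I$ using (3). What remains has expectation at most one, by (5). Markov's inequality finishes the proof. ∎

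**Corollary 3.** *Let $n\ge24d+34$, and suppose $\|\psi(\theta;S)\|_*\le L$ for some norm $\|\cdot\|_*$. With probability at least $1-\delta$, every stationary point satisfies*
$$\|P\psi(\theta;\cdot)\|_*\le\|y\|_*+O\bigg(L\sqrt{\frac{d\ln n+\ln\big((1+\hat N_{\rm stat})/\delta\big)}{n}}\bigg).$$

*Proof.* Take $h_\theta=v_\theta\cdot\psi(\theta;\cdot)$, where $v_\theta$ is a unit vector in the dual norm with $Ph_\theta=\|P\psi(\theta;\cdot)\|_*$. Then $P_uh_\theta\le\|y\|_*$ at every stationary point. Use Theorem 3 when $12c\le n$, and the trivial bound $L$ otherwise. ∎

The estimator uses neither the norm, $L$, a distance bound nor a smoothness constant. For convex losses and monotone operators on a convex domain, the solution set is convex. Since stationary points are isolated, $\hat N_{\rm stat}\le1$ in these cases. For polynomial losses of degree $D$, Bézout's theorem gives $\hat N_{\rm stat}\le(D-1)^d$.

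The gap between the two parts of Theorem 3 is real. Counting only local minima costs order $d^2$.

**Proposition 3.** *There is an absolute constant $c_0>0$ with the following property. For every $d$ and all sufficiently large $n$, there are a problem and a density $\varphi$ with $\mathbb E\hat N_{\min}\le3$ and $B_\theta=2\sqrt d\,\sigma_\theta$. With probability at least $1/4$, some local minimum of this problem has $P_uh_\theta-Ph_\theta\ge c_0\,\sigma_\theta\,d/\sqrt n$.*

The proof appears in Appendix C.

**Limitations.** Our bounds improve on the union bound only when there are few local minima. They detect this situation but do not guarantee it. In particular, Corollary 2 does not subsume the unconditional, dimension-free result of [1] for convex losses. The constants favor large or continuous search spaces. The reported statistic needs a finite range for each candidate. We do not know whether the factor $\ln n$ in Theorem 3 is necessary.

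## A Well-known results

Let $p$ be a polynomial of degree at most $d$.

**Markov's inequality for polynomials.** If $p$ is univariate, then on an interval of length $\eta$ we have $\max|p'|\le(2d^2/\eta)\max|p|$.

**Brudnyi–Ganzburg inequality [20].** If $K\subset\mathbb R^D$ is a convex body and $E\subset K$ has positive volume, then
$$\max_K|p|\le\Big(\frac{4D\operatorname{vol}K}{\operatorname{vol}E}\Big)^d\sup_E|p| .$$

## B Proof of Proposition 2

Let $\Theta=\{\pm1\}^p$, ordered lexicographically. Join two vertices if they differ in exactly one coordinate and it is among the first $\Delta$. A sample is a pair $(j,b)$ with $j$ uniform on $[p]$ and $b\in\{\pm1\}$. The loss is $b\theta_j$.

Every weighted loss is linear in $\theta$, so each connected component has exactly one local minimum. Thus $\hat N=2^{p-\Delta}$.

We use Assouad's argument. Let $\mathbb E[b\mid j]=\gamma v_j$, where $\gamma=\frac13\sqrt{p/n}$ and $v$ is uniform on $\{\pm1\}^p$. The suboptimality of $\theta$ is $\frac\gamma p\sum_j(1+v_j\theta_j)$.

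Flipping one coordinate of $v$ changes the law of the sample by KL divergence at most $3n\gamma^2/p=\frac13$. By Pinsker's inequality, the total variation distance is less than $\frac12$. Hence $\mathbb E[1+v_j\hat\theta_j]\ge\frac12$ for every rule $\hat\theta$ and every $j$. The expected suboptimality is therefore at least $\gamma/2$. ∎

## C Supplementary material for Section 3

### C.1 Proof of Lemma 3

Write $K=K_{[n]}(z)=\{v\ge0:Qv=b\}$, where $Q$ has full row rank $\ell\le s+1$. Rescale the coordinates so that $\max_Kv_i=1$ for every $i$. This preserves supports, the degree of $p$ and averages over faces. Averaging $n$ coordinate maximizers gives $\bar v\in K$ with all $\bar v_i\ge1/n$.

Choose a set $B$ of $\ell$ columns of $Q$ whose determinant has maximal absolute value. By Cramer's rule, $Q_i=\sum_{j\in B}\gamma_{ij}Q_j$ with $|\gamma_{ij}|\le1$. For $i\notin B$, put $w_i=e_i-\sum_{j\in B}\gamma_{ij}e_j\in\ker Q$.

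Carathéodory's theorem for cones gives $v'\ge0$ with at most $\ell$ nonzero entries and $Qv'=Q(\bar v-\mathbf 1_B/n)$. Then $v^0=v'+\mathbf 1_B/n$ lies in $K$ and has at most $2\ell$ nonzero entries. Its entries on $B$ are at least $1/n$.

Every $v\in K$ equals $v^0+\sum_{i\notin B}t_iw_i$, with $t_i=v_i-v_i^0\in[-1,1]$. Expand
$$p\Big(v^0+\sum_{i\notin B} t_iw_i\Big)=\sum_\alpha\beta_\alpha t^\alpha .$$
There are at most $(n+1)^d$ monomials, so some $\alpha$ satisfies $|\beta_\alpha|\ge(n+1)^{-d}\max_K|p|$. Let $T=\operatorname{supp}\alpha$ and $J=T\cup\operatorname{supp}v^0$. Then $|J|\le2(s+1)+d$.

If $t$ is supported on $T$ with entries in $[0,1/(nd)]$, the corresponding point is nonnegative and so lies in $K_J(z)$. Applying Markov's inequality at most $d$ times on this box gives $|\beta_\alpha|\le(2nd^3)^d\max_{K_J(z)}|p|$. For every $I\supset J$, it follows that
$$A_{[n]}\le\max_K|p|\le(4n^5)^d\max_{K_I(z)}|p| .$$

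Finally, $|p|\le2A_I$ on at least half of the volume of $K_I(z)$. The Brudnyi–Ganzburg inequality gives $\max_{K_I(z)}|p|\le(16n)^dA_I$, which also holds when $K_I(z)$ is a point. Since $64n^6\le n^8$, the lemma follows. ∎

### C.2 Proof of Proposition 3

Let $G$ be a random symmetric $d\times d$ matrix with density proportional to $e^{-\|G\|_F^2/4}$. Put $D=d(d+1)/2$ and $T=d^{3/2}$. We first show that
$$\mathbb P\big(\operatorname{tr}G\le T/(2e)\ \big|\ G\succ0\big)\le\tfrac12. \tag{6}$$

Let $C_t=\{H\succ0:\operatorname{tr}H\le t\}$, whose volume is proportional to $t^D$. The direction $H/\operatorname{tr}H$ of a uniform point of $C_T$ has the law of $W/\operatorname{tr}W$, where $W$ is Wishart with $d+1$ degrees of freedom. This direction is independent of $\operatorname{tr}W$, so
$$\mathbb E\Big\|\frac W{\operatorname{tr}W}\Big\|_F^2=\frac{\mathbb E\operatorname{tr}W^2}{\mathbb E(\operatorname{tr}W)^2}\le\frac{2d(d+1)^2}{d^2(d+1)^2}=\frac2d .$$
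The average of $\|H\|_F^2$ over $C_T$ is thus at most $2d^2$. By Jensen's inequality,
$$\int_{C_T}e^{-\|H\|_F^2/4}\,dH\ge e^{-D}\operatorname{vol}C_T .$$
The integral over $C_{T/(2e)}$ is at most $(2e)^{-D}\operatorname{vol}C_T$. Their ratio is at most $2^{-D}$, which proves (6).

Let $\pi=\mathbb P(G\succ0)$ and $K=\lceil1/\pi\rceil$. A sample consists of $K$ independent symmetric matrices $G_1,\dots,G_K$. Their entries on and above the diagonal are independent, with values $\pm\sqrt2$ on the diagonal and $\pm1$ above it, each sign being equally likely.

Let $\Theta$ be a union of $K$ disjoint open balls with centers $\theta_k$. On ball $k$, use the loss $\frac12(\theta-\theta_k)^\top G_k(\theta-\theta_k)$ and the statistic $h_\theta=\operatorname{tr}G_k$. Then $Ph_\theta=0$, $\sigma_\theta=\sqrt{2d}$, and we may take $B_\theta=2\sqrt d\,\sigma_\theta$.

Fix $d$ and let $n\to\infty$. Since $\|u\|_\infty/\|u\|_2\to0$ in probability, the Lindeberg central limit theorem shows that the matrices $P_uG_k/\|u\|_2$ converge jointly to independent copies of $G$. The same holds for $u^I$. Each ball contains at most one local minimum, and only if its weighted matrix is positive definite. Therefore $\mathbb E\hat N_{\min}\le K\pi+o(1)\le3$.

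For each $n$, concentrate $\varphi$ so close to zero that, with probability $1-o(1)$, every positive definite $P_uG_k$ produces a local minimum inside its ball. By (6), with probability at least
$$1-(1-\pi/2)^K-o(1)\ge1-e^{-1/2}-o(1)>\tfrac14,$$
one of these local minima has $P_uh_\theta\ge T\|u\|_2/(2e)$. Since $\|u\|_2\ge1/\sqrt n$, the claim holds with $c_0=1/(2\sqrt2\,e)$. ∎
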